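\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hZ}{\widehat{\mathcal{Z}}}
\newcommand{\bZ}{\overline{\mathcal{Z}}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Smax}{S_{\max}}
\newcommand{\eps}{\varepsilon}

\newtheorem{assum}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\title{A Short Analysis of Online Sub-Sampling for Reinforcement Learning\\ with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

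\begin{document}
\maketitle

\begin{abstract}
Kong, Salakhutdinov, Wang and Yang showed that reinforcement learning (RL) with a function class of bounded eluder dimension can reach $\sqrt{K}$-type regret over $K$ episodes with polylogarithmically many policy updates. Their algorithm maintains a small random sample of its history, and the main difficulty in the analysis is that this sample determines its own sampling probabilities. We give a short, self-contained proof of their sampling theorem and of the resulting regret theorem under value closedness, for the same algorithm and with no loss in the bounds. We prove accuracy by measuring errors against the sample itself, so that no bootstrapping is needed. We bound the size by applying a pigeonhole argument to the stored points, so that sensitivity scores never have to be summed.
\end{abstract}

\section{Introduction}
In RL with general function approximation (FA), computing a policy means solving optimization problems over a function class, and one would like to do this rarely. \citet{kong2021} achieve this by \emph{online sub-sampling}. Each state-action pair is stored with a probability proportional to its sensitivity relative to the pairs stored earlier, and the policy is recomputed only when something is stored. Their main result has two layers. The sample is always small and accurate (their Theorem~1). Consequently, optimistic value iteration keeps the regret bound of \citet{wang2020} with polylogarithmically many regressions on the full dataset (their Theorem~2).

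The original proof treats the sampler as a perturbation of one that sees the whole history. To show that the sample is accurate in one episode, it assumes accuracy in all earlier episodes, at a geometric sequence of radii, and applies Freedman's inequality to a truncated martingale for each radius. To bound the size, it sums the sensitivities relative to the whole history, transfers this sum to the sample by means of accuracy, and applies Freedman's inequality again. This raises a question:
\emph{can the sampler be analyzed directly from the probabilities it actually uses?}

We show that it can. Up to truncations, the sampling rule says that storing a point multiplies the regularized squared norm of \emph{every} function by at most $1+1/L$, and that of \emph{some} function by at least $1+1/(2L)$, where $L$ is the oversampling factor. Each half of this statement proves one half of the sampling theorem.
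\begin{itemize}
\item \textbf{Accuracy.} The first half permits a Chernoff argument whose rate is read off the current sample. It is valid whether or not the sample has been accurate so far. There is no stopping time, union bound over radii, or variance estimate.
\item \textbf{Size.} The second half lets us count the stored points by the eluder pigeonhole argument. Apart from $O(L)$ points of very large weight, the count holds on every sample path. It uses neither accuracy nor a bound on a sum of sensitivities.
\item \textbf{Regret.} The two elementary lemmas behind these steps also give the regret bound. Beyond them we use only Markov's inequality and Hoeffding's lemma.
\end{itemize}

\subsection{Closely Related Work}
\paragraph{Online Sub-Sampling.}
Online leverage score sampling is due to \citet{cohen2016}. They bound the sum of their scores through the determinant of the sampled matrix, which is a linear precedent for arguing on the sample. For adaptive streams, \citet{kenneth2025} analyze general self-weighted sampling by splitting the stream into geometric phases and then bootstrapping. The closest argument to ours is that of \citet{goranci2026}, for linear functions. They avoid phases by letting the normalization of an exponential potential evolve, at an additive cost in each step. Our Lemma~\ref{lem:exp} is the scalar form of this device (see their Lemma~4.3 and the proof of their Theorem~3.5). They normalize by the true data, and so they need a stopping time to validate the sampling probabilities, as well as a variance recursion. Normalizing by the sample and using a multiplicative Chernoff bound removes both.

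\paragraph{RL with Low Switching Cost.}
\citet{velegkas2022} use the sampler of \citet{kong2021} and follow its original analysis, and \citet{agarwal2023} use a weighted version to construct bonuses. \citet{zhao2024} obtain fewer switches with a deterministic rule. However, they assume that the bonuses lie in a class of bounded covering number, a property that has to be proved here.

\paragraph{RL with General Function Approximation.}
The eluder dimension, the counting bound in Lemma~\ref{lem:count}, and the exponential-moment analysis of least squares appear in \citet{russo2013}. The union bound over optimistic value functions follows \citet{jin2020}, and indexing bonuses by small rounded samples is an idea of \citet{wang2020}. Our regret analysis is a compact version of these arguments as combined by \citet{kong2021}. The new material is the proof of Theorem~\ref{thm:sample}.

\section{Preliminaries}
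\subsection{Episodic Markov Decision Process}
The environment has state space $\cS$, action space $\cA$, horizon $H$, transition kernels $P_h$, deterministic rewards $r_h:\cS\times\cA\to[0,1]$, and a fixed initial state $s_1$. For $V:\cS\to\mathbb{R}$, put
\[
\cT_hV(s,a):=r_h(s,a)+\EE_{s'\sim P_h(\cdot\mid s,a)}V(s').
\]
The optimal values satisfy $V^*_{H+1}=0$, $Q_h^*=\cT_hV^*_{h+1}$ and $V_h^*=\max_aQ_h^*(\cdot,a)$. In episode $k\in[K]$ the agent follows a policy $\pi^k$ and visits the pairs $z_h^k=(s_h^k,a_h^k)$. With $V_1^\pi$ denoting the expected total reward of $\pi$,
\[
\operatorname{Regret}(K):=\sum_{k=1}^K\big(V_1^*(s_1)-V_1^{\pi^k}(s_1)\big).
\]

\paragraph{Additional Notations.}
Let $T:=KH\ge2$ and $B:=H+1$, and fix $\delta\in(0,1)$. For a multiset $\cZ$ of pairs, $|\cZ|$ and $\|g\|_{\cZ}^2:=\sum_{z\in\cZ}g(z)^2$ are computed with multiplicity. The history at level $h$ is $\cZ_h^k:=\{z_h^i\}_{i<k}$. Logarithms are natural. As usual, we take the relevant functions to be measurable and the planner's optimizers to exist.

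\subsection{Function Class}
The agent is given a class $\cF$ of functions from $\cS\times\cA$ to $[0,B]$. We write $\cG:=\{f_1-f_2:f_1,f_2\in\cF\}$, so that $|g|\le B$ for $g\in\cG$.

\begin{assum}[Covering Number]\label{as:cover}
For each $\eps>0$ there are finite sets $\cC(\cF,\eps)\subseteq\cF$ and $\cC(\cS\times\cA,\eps)\subseteq\cS\times\cA$ that are $\eps$-covers for the distances $\|f-f'\|_\infty$ and $\sup_{f\in\cF}|f(z)-f(z')|$, respectively. Their sizes are at most $\cN(\cF,\eps)$ and $\cN(\cS\times\cA,\eps)$, which we take to be nonincreasing in $\eps$.
\end{assum}

\section{Algorithmic Framework}
All algorithms in this paper are those of \citet{kong2021}.

\subsection{Online Sub-Sampling Procedure}
Fix $\beta\ge1$ and a large absolute constant $C$ (any $C\ge1024$ will do), and set
\[
\eta:=\sqrt{\delta/(64T^3)},\qquad N:=\cN(\cF,\eta),\qquad L:=C\log(TN/\delta).
\]
Given the current sample $\hZ$ and a new pair $z$, the sampler computes the oversampled sensitivity
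\[
q:=\min\left\{1,\;L\cdot\sup_{g\in\cG}\frac{g(z)^2}{\min\{\|g\|_{\hZ}^2,TB^2\}+\beta}\right\}
\]
and rounds it up to $p:=1/\lfloor1/q\rfloor$, with $p:=0$ if $q=0$. It also rounds $z$ to a point $\hz\in\cC(\cS\times\cA,\eta/16)$, so that $|g(z)-g(\hz)|\le\eta/8$ for all $g\in\cG$. With probability $p$ it adds $1/p$ copies of $\hz$ to $\hZ$. We call this an \emph{insertion} of \emph{weight} $1/p$.

If $p=0$, then every $g\in\cG$ vanishes at $z$. Otherwise $q\le p<2q$, which gives the two properties we need:
\begin{align}
\text{if }0<p<1,\text{ then every }g\in\cG\text{ satisfies}\quad & L\,g(z)^2/p\le\|g\|_{\hZ}^2+\beta;\label{eq:every}\\
\text{if }p>0,\text{ then some }g\in\cG\text{ satisfies}\quad & 2L\,g(z)^2/p>\min\{\|g\|_{\hZ}^2,TB^2\}+\beta.\label{eq:some}
\end{align}

\subsection{Algorithmic Framework with Online Sub-Sampling}
The agent keeps one sample for each level, starting from $\hZ_h^1=\emptyset$. Before episode $k\ge2$, it obtains $\hZ_h^k$ by running the sampler on $\hZ_h^{k-1}$ and $z_h^{k-1}$, for each $h\in[H]$. If $k=1$, or if an insertion has just occurred at some level, it calls a planner to compute $\pi^k$. Otherwise it sets $\pi^k=\pi^{k-1}$.

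\subsection{Theoretical Guarantee}
\begin{defn}[Eluder Dimension]
A pair $z$ is \emph{$\eps$-independent} of $\cZ$ if some $g\in\cG$ has $\|g\|_{\cZ}\le\eps$ and $|g(z)|>\eps$. The number $\dim_E(\cF,\eps_0)$ is the greatest length of a sequence for which there is an $\eps\ge\eps_0$ making each term $\eps$-independent of the earlier terms.
\end{defn}
We write $D:=\dim_E(\cF,1/T)$, with the convention that $D\ge1$.

\begin{thm}\label{thm:sample}
Under Assumption~\ref{as:cover}, for any planner and any $\beta\ge1$, the following hold with probability at least $1-\delta/2$, simultaneously for all $(k,h)\in[K]\times[H]$.
\begin{enumerate}
\item[(a)] $|\hZ_h^k|\le4T/\delta$.
\item[(b)] With $\Delta:=\sqrt\beta/4+2$, every $g\in\cG$ satisfies
\[
\|g\|_{\hZ_h^k}\le2\|g\|_{\cZ_h^k}+\Delta\qquad\text{and}\qquad\|g\|_{\cZ_h^k}\le2\|g\|_{\hZ_h^k}+\Delta.
\]
\item[(c)] The number of insertions at level $h$, and hence the number of distinct elements of $\hZ_h^k$, is at most $\Smax:=\lceil C_0LD\log^2T\rceil$, where $C_0$ is an absolute constant.
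\end{enumerate}
\end{thm}

\begin{remark}
This contains the formal version of Theorem~1 of \citet{kong2021}. Part~(c) is their size bound. For their accuracy bound, put $x=\|g\|_{\cZ_h^k}$ and $y=\|g\|_{\hZ_h^k}$, and note that $\Delta\le\frac94\sqrt\beta$ and $x^2\le TB^2$. If $x^2>100\beta$, then (b) gives $x^2/9\le\min\{y^2,TB^2\}\le9x^2$. If $x^2\le100\beta$, it gives $y^2\le529\beta$. Their statement has $10^4$ in place of both $9$ and $529$.
\end{remark}

Part~(a) is Markov's inequality, part~(b) comes from~\eqref{eq:every}, and part~(c) comes from~\eqref{eq:some}. The complete proof is in Appendix~\ref{app:sample}.

\section{Efficient RL Algorithm with Value Closedness}
\begin{assum}[Value Closedness]\label{as:closed}
The function $\cT_hV$ belongs to $\cF$ whenever $h\in[H]$ and $V:\cS\to[0,H]$.
\end{assum}

\subsection{Algorithm Design}
A multiset $\cZ$ defines the bonus
\[
b_{\cZ}(z):=\sup\{|g(z)|:g\in\cG,\ \|g\|_{\cZ}^2\le\beta\},
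\]
and we abbreviate $b_h^k:=b_{\hZ_h^k}$. When called in episode $k$, Planner-A sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,
\begin{gather*}
f_h^k\in\operatorname*{arg\,min}_{f\in\cF}\sum_{i<k}\big(f(z_h^i)-r_h(z_h^i)-V_{h+1}^k(s_{h+1}^i)\big)^2,\\
Q_h^k=\min\{f_h^k+b_h^k,H\},\qquad V_h^k=\max_aQ_h^k(\cdot,a).
\end{gather*}
It returns the policy that is greedy for $Q^k$. Each $f_h^k$ costs one call to a regression oracle on the full dataset. Bonuses and sensitivities depend only on the small samples.

\subsection{Theoretical Guarantee}
Let $d$ be the largest of $D$, $\log\cN(\cF,\delta/T^2)$ and $\log\cN(\cS\times\cA,\delta/T^2)$, and let
\[
\iota_1:=\log\big(T\cN(\cF,\delta/T^2)/\delta\big)\cdot D^2\log^2T\cdot\log\big(T\cN(\cS\times\cA,\delta/T^2)/\delta\big).
\]
As in \citet{kong2021}, take $\beta:=C_1H^2\iota_1/D$ for a sufficiently large absolute constant $C_1$. The next result is their Theorem~2, with an explicit threshold for $T$.

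\begin{thm}\label{thm:regret}
Suppose that Assumptions~\ref{as:cover} and~\ref{as:closed} hold and $T\ge2^{14}$. With probability at least $1-\delta$, the framework with Planner-A satisfies
\[
\operatorname{Regret}(K)=O\big(\sqrt{\iota_1H^3T}\big),
\]
switches policy at most $H\Smax=\widetilde O(d^2H)$ times, and solves at most $H(1+H\Smax)=\widetilde O(d^2H^2)$ regressions on the full dataset. Here $\widetilde O$ hides factors polynomial in $\log(T/\delta)$.
\end{thm}

Parts~(a) and~(c) of Theorem~\ref{thm:sample} confine the bonuses to a small finite family, so the regression errors can be bounded uniformly. The first inequality in~(b) then gives optimism, and the second bounds the sum of the bonuses. Appendix~\ref{app:regret} contains the details.

\section{Discussions}
\paragraph{Other Settings.}
Theorem~\ref{thm:sample} makes no assumption on how the pairs are chosen from the past. The results of \citet{kong2021} on value completeness and Markov games use the sampler only through their Theorem~1, so our proof can be substituted there. We do not repeat the analysis of those planners, or of their reward-free algorithm.

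\paragraph{Limitations.}
We have simplified the proof without improving the order of the bounds. In particular, the size bound still rests on the eluder dimension, and the regret still depends on a cover of the state-action space.

\appendix
\section{Omitted Proofs}
\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}
\subsubsection{Analysis and Propositions}
When the level $h$ is fixed we drop it from the notation. Thus $z_i$ is the $i$-th pair, $\hZ^i$ is the sample just before $z_i$ is processed, and $p_i$ is its sampling probability. Let $w_i=1/p_i$ if $z_i$ is inserted, and $w_i=0$ otherwise. Throughout Appendix~\ref{app:sample}, the filtration is chosen so that $\EE_{i-1}$ conditions on everything before the coin toss for $z_i$, including $z_i$ and $p_i$.

Since $\EE w_i\le1$, the total weight over all levels has expectation at most $T$. By Markov's inequality, (a) fails with probability at most $\delta/4$. Theorem~\ref{thm:sample} therefore follows from two propositions, whose proofs do not depend on each other.

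\begin{prop}\label{prop:acc}
The probability that (a) holds and (b) fails is at most $\delta/8$.
\end{prop}

\begin{prop}\label{prop:size}
The probability that (c) fails is at most $\delta/8$.
\end{prop}

Both proofs use the following lemma, which allows the rate in Chernoff's method to decrease with the data.

\begin{lem}[{cf.\ \citealp{goranci2026}}]\label{lem:exp}
Let $Y_1,\dots,Y_n$ be adapted, let $\lambda_1\ge\dots\ge\lambda_n>0$ be predictable, and suppose that $\EE_{i-1}e^{\lambda_iY_i}\le1$ for all $i$. For any $t>0$, with probability at least $1-n^2e^{-t}$,
\[
\sum_{i\le k}Y_i\le t/\lambda_k\qquad\text{for all }k\le n.
\]
\end{lem}
\begin{proof}
Let $\Psi_k:=\exp(\lambda_k\sum_{i\le k}Y_i)$. For real $x$ of either sign we have $e^{\lambda_kx}\le1+e^{\lambda_{k-1}x}$. Hence
$\EE_{k-1}\Psi_k\le\exp(\lambda_k\sum_{i<k}Y_i)\le1+\Psi_{k-1}$ for $k\ge2$.
As $\EE\Psi_1\le1$, we get $\EE\Psi_k\le k$. Now apply Markov's inequality and a union bound over $k$.
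\end{proof}

To check its hypothesis, we use that a random variable $U\in[0,1]$ with mean $\mu$ satisfies
\begin{equation}\label{eq:mgf}
\EE e^{U-2\mu}\le1\qquad\text{and}\qquad\EE e^{\mu/2-U}\le1,
\end{equation}
because $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. Both bounds also hold when $U$ is any nonnegative constant.

\subsubsection{Proof of Proposition~\ref{prop:acc}}
Fix $h$ and a difference $g_0$ of two members of $\cC(\cF,\eta)$. Put
\[
x_i:=g_0(z_i)^2,\qquad\lambda_i:=\frac{L}{\beta+\|g_0\|_{\hZ^i}^2}.
\]
These rates are predictable, and they are nonincreasing because the sample only grows. The variable $U_i:=\lambda_iw_ix_i$ has conditional mean $\lambda_ix_i$. It lies in $[0,1]$ when $0<p_i<1$, by~\eqref{eq:every}, and it is conditionally constant otherwise. By~\eqref{eq:mgf}, Lemma~\ref{lem:exp} applies to both $Y_i=(w_i-2)x_i$ and $Y_i=(\frac12-w_i)x_i$. With $t=L/128$ it gives, for all $k$,
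\begin{equation}\label{eq:net}
\sum_{i<k}w_ix_i\le2\sum_{i<k}x_i+\frac{\beta+\|g_0\|_{\hZ^k}^2}{64},
\qquad
\sum_{i<k}x_i\le2\sum_{i<k}w_ix_i+\frac{\beta+\|g_0\|_{\hZ^k}^2}{64}.
\end{equation}
Summed over all $h$ and $g_0$, the failure probability is at most $2HN^2K^2e^{-L/128}\le\delta/8$.

It remains to account for the cover and the rounding. Assume (a) and~\eqref{eq:net}. Given $g\in\cG$, choose $g_0$ as above with $\|g-g_0\|_\infty\le2\eta$, so that also $|g(\hz_i)-g_0(z_i)|\le3\eta$. Let $x=\|g\|_{\cZ^k}$ and $y=\|g\|_{\hZ^k}$. By the triangle inequality, the numbers
\[
\Big(\sum_{i<k}x_i\Big)^{1/2},\qquad\Big(\sum_{i<k}w_ix_i\Big)^{1/2},\qquad\|g_0\|_{\hZ^k}
\]
differ from $x$, $y$ and $y$, respectively, by at most $3\eta\sqrt{4T/\delta}=3/(4T)\le3/8$. Take square roots in~\eqref{eq:net}. Since $\sqrt2\le\frac32$ and $(1+\frac32+\frac18)\cdot\frac38\le1$, we obtain
\[
y\le\frac32x+\frac{\sqrt\beta+y}{8}+1,\qquad x\le\frac32y+\frac{\sqrt\beta+y}{8}+1.
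\]
Rearranging gives (b).\qed

\subsubsection{Proof of Proposition~\ref{prop:size}}
The eluder dimension enters only through the next lemma.

\begin{lem}[{\citealp{russo2013}}]\label{lem:count}
Let $\eps\ge1/T$ and $m\ge0$. Suppose that pairs $y_1,\dots,y_n$ and functions $g_1,\dots,g_n\in\cG$ satisfy $|g_i(y_i)|>\eps$ and $\sum_{j<i}g_i(y_j)^2\le m\eps^2$ for all $i$. Then $n\le(m+1)D$.
\end{lem}
\begin{proof}
Distribute the pairs in order among $\lfloor m\rfloor+1$ lists. When $y_i$ arrives, the sum of $g_i^2$ over some list is at most $\eps^2$, by averaging. Append $y_i$ to that list. Each entry is then $\eps$-independent of the earlier entries of its list, so no list is longer than $D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:size}]
Fix $h$. Call an insertion \emph{heavy} if $w_i>T/(2L)$, and \emph{light} otherwise. The indicator $U_i$ of a heavy insertion has conditional mean at most $2L/T$. By~\eqref{eq:mgf} and Lemma~\ref{lem:exp}, with $Y_i=U_i-4L/T$, $\lambda_i=1$ and $t=L$, there are at most $5L$ heavy insertions. Summed over all $h$, the failure probability is at most $HK^2e^{-L}\le\delta/8$.

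We count the light insertions deterministically. For each of them, \eqref{eq:some} supplies $g_i\in\cG$ with
\[
\min\{\|g_i\|_{\hZ^i}^2,TB^2\}+\beta<2Lw_i\,g_i(z_i)^2\le T g_i(z_i)^2\le TB^2.
\]
Hence the minimum equals $\|g_i\|_{\hZ^i}^2$, and $|g_i(z_i)|>T^{-1/2}$ because $\beta\ge1$. Rounding changes $g_i(z_i)$ by at most $\eta/8\le T^{-1/2}/4$, so $v_i:=|g_i(\hz_i)|\ge\frac34|g_i(z_i)|$. Consequently
\[
v_i>1/T\qquad\text{and}\qquad\|g_i\|_{\hZ^i}^2\le4Lw_iv_i^2.
\]
Group the light insertions according to the ranges $w_i\in[u,2u)$ and $v_i\in(\eps,2\eps]$, where $u$ and $T\eps$ belong to $\{1,2,4,\dots\}$. Since $w_i\le T$ and $v_i\le B\le2T$, there are $O(\log^2T)$ groups. For $i$ in a group $I$,
\[
u\sum_{j\in I,\ j<i}g_i(\hz_j)^2\le\|g_i\|_{\hZ^i}^2\le32L\,u\,\eps^2.
\]
The weight $u$ cancels, and Lemma~\ref{lem:count} gives $|I|\le(32L+1)D$. Thus level $h$ has $5L+O(LD\log^2T)\le\Smax$ insertions, for a suitable $C_0$.
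\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}
Let $M:=\cN(\cS\times\cA,\eta/16)$. Since $T\ge2^{14}$, we have $\delta/T^2\le\eta/16$, and therefore
\begin{equation}\label{eq:beta}
H^2\Smax\log(TM/\delta)=O(H^2\iota_1/D)=O(\beta/C_1).
\end{equation}
For large $C_1$ we also have $\beta\ge\max\{64,B^2\}$, and hence $\Delta\le\sqrt\beta/2$.

\subsubsection{Analysis of the Optimistic Planning}
We use Hoeffding's lemma \citep{hoeffding1963}: if $\xi$ has mean zero and takes values in an interval of length $H$, then $\EE e^{\theta\xi}\le e^{\theta^2H^2/8}$ for all real $\theta$.

\begin{lem}\label{lem:conf}
With probability at least $1-3\delta/4$, the conclusions of Theorem~\ref{thm:sample} hold, and every planner call satisfies
\[
|f_h^k-\cT_hV_{h+1}^k|\le b_h^k\qquad\text{on }\cS\times\cA,\text{ for all }h\in[H].
\]
\end{lem}
\begin{proof}
Let $\cV$ consist of the zero function and all functions $\max_a\min\{(f+b_{\cZ})(\cdot,a),H\}$, where $f\in\cC(\cF,\eta)$ and $\cZ$ is a multiset on $\cC(\cS\times\cA,\eta/16)$ with at most $\Smax$ distinct elements and $|\cZ|\le4T/\delta$. This family is deterministic, and $|\cV|\le1+N(1+4TM/\delta)^{\Smax}$. Under (a) and (c), each $V_{h+1}^k$ is within $\eta$ of a member of $\cV$ in the supremum norm.

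For fixed $h$, $f\in\cF$ and $V:\cS\to[0,H]$, define
\[
g:=f-\cT_hV,\qquad\xi_i:=r_h(z_h^i)+V(s_{h+1}^i)-\cT_hV(z_h^i),\qquad Y_i:=4g(z_h^i)\xi_i-g(z_h^i)^2.
\]
Assumption~\ref{as:closed} gives $g\in\cG$. Conditionally on everything up to the choice of $z_h^i$, Hoeffding's lemma shows that $\exp(Y_i/(2H^2))$ has mean at most $1$. Apply Lemma~\ref{lem:exp} with
\[
t:=\log\big(4HK^2N|\cV|/\delta\big)=O\big(\Smax\log(TM/\delta)\big).
\]
With probability at least $1-\delta/4$, we get $\sum_{i<k}Y_i\le2H^2t$ for all $k$, $h$, $f\in\cC(\cF,\eta)$ and $V\in\cV$. Assume this event and that of Theorem~\ref{thm:sample}.

Moving $f$ and $V$ by at most $\eta$ moves $g$ and $\xi_i$ by at most $2\eta$. Both are bounded by $B$ in absolute value, so $\sum_{i<k}Y_i$ moves by at most $20BK\eta\le5$. Thus, for $f=f_h^k$ and $V=V_{h+1}^k$, this sum is at most $2H^2t+5$. Since $\cT_hV$ is a competitor in the regression defining $f_h^k$, we also have $\sum_{i<k}(g(z_h^i)-\xi_i)^2\le\sum_{i<k}\xi_i^2$. This rearranges to the first inequality in
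\[
\|g\|_{\cZ_h^k}^2\le\sum_{i<k}Y_i\le2H^2t+5\le\beta/16,
\]
and the last inequality follows from~\eqref{eq:beta} for large $C_1$. By (b), $\|g\|_{\hZ_h^k}\le\sqrt\beta/2+\Delta\le\sqrt\beta$. Hence $|g|\le b_h^k$, by the definition of the bonus.
\end{proof}

\subsubsection{Regret Decomposition}
\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $A_k:=\sum_hb_h^k(z_h^k)\in[0,HB]$, and let $\mu_k$ be its conditional mean just before $\pi^k$ is executed. By~\eqref{eq:mgf} and Lemma~\ref{lem:exp}, with $Y_k=\mu_k/2-A_k$ and $\lambda_k=1/(HB)$,
\begin{equation}\label{eq:mean}
\sum_{k=1}^K\mu_k\le2\sum_{k=1}^KA_k+2HB\log(4K^2/\delta)
\end{equation}
with probability at least $1-\delta/4$. We work on the intersection of this event with that of Lemma~\ref{lem:conf}, which has probability at least $1-\delta$. By (c) there are at most $1+H\Smax$ planner calls, each solving $H$ regressions. This proves the switching and oracle bounds.

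In an episode without a planner call, let $Q^k$ and $V^k$ be the most recently computed values. The samples, and hence the bonuses, have not changed since that computation. Lemma~\ref{lem:conf} therefore gives, in every episode,
\[
\min\{\cT_hV_{h+1}^k,H\}\le Q_h^k\le\cT_hV_{h+1}^k+2b_h^k.
\]
The left inequality yields $V_h^k\ge V_h^*$ by backward induction on $h$. Since $\pi^k$ is greedy for $Q^k$, telescoping along its trajectory and using the right inequality gives
\begin{equation}\label{eq:tele}
V_1^*(s_1)-V_1^{\pi^k}(s_1)\le V_1^k(s_1)-V_1^{\pi^k}(s_1)=\EE_{\pi^k}\sum_{h=1}^H(Q_h^k-\cT_hV_{h+1}^k)(s_h,a_h)\le2\mu_k.
\end{equation}

Finally, fix $h$ and $\eps\in[1/T,B]$. If $b_h^k(z_h^k)>\eps$, then some $g\in\cG$ has $|g(z_h^k)|>\eps$ and $\|g\|_{\hZ_h^k}^2\le\beta$, and (b) gives $\|g\|_{\cZ_h^k}^2\le7\beta$. By Lemma~\ref{lem:count}, the number of such episodes is at most $(7\beta/\eps^2+1)D\le8\beta D/\eps^2$. No bonus exceeds $B$, so integrating over $\eps$ gives
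\[
\sum_{k=1}^Kb_h^k(z_h^k)\le\frac KT+\int_0^\infty\min\Big\{K,\frac{8\beta D}{\eps^2}\Big\}\,\mathrm{d}\eps\le1+6\sqrt{\beta DK}.
\]
Combining this with~\eqref{eq:mean} and~\eqref{eq:tele}, we obtain
\[
\operatorname{Regret}(K)\le4H\big(1+6\sqrt{\beta DK}\big)+4HB\log(4K^2/\delta).
\]
Since $\beta D=C_1H^2\iota_1$ and $\iota_1\ge\log^2(T/\delta)$, the right side is $O(H^2\sqrt{\iota_1K})=O(\sqrt{\iota_1H^3T})$.
\end{proof}

\end{document}
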